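# THE EXACT ALMOST SURE RATE OF GAUSSIAN APPROXIMATION FOR DENSITY ESTIMATORS FROM RANDOMLY CENSORED DATA

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\hat F$ be the Kaplan–Meier estimator based on the first $n$ terms of an i.i.d. sequence of right censored observations. Put

$$f_n(x)=\frac1{h_n}\int K\Big(\frac{x-t}{h_n}\Big)\,d\hat F(t),$$

and let $\Gamma_n$ be obtained by replacing $\hat F$ with its usual Gaussian approximation. Suppose that near $[a,b]$ the lifetime density is positive and Lipschitz, and the censoring distribution function is Lipschitz and less than one. Let $K$ be a compactly supported spline whose first discontinuous derivative has order $r\ge1$. Let $h_n\to0$ and $nh_n^2/\log\log n\to\infty$. Define

$$\Lambda=\limsup_{n\to\infty}\ nh_n^{r+1}\Big(\frac n{\log\log n}\Big)^{r/2}\sup_{a\le x\le b}|f_n(x)-\Gamma_n(x)|.$$

We prove that every way of placing the $\Gamma_n$ on the probability space of the data gives

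$$Ee^{-s\Lambda}\le \exp(-cs^{1/(r+1)})\qquad(s>0),$$

and that one way gives the reverse inequality with another constant. This determines the best almost sure rate, which is polynomially faster than the Komlós–Major–Tusnády rate for the usual bandwidths. It also shows that the constant in this rate must be random and unbounded.

## §1. Introduction

Let $\{X_i\}$ and $\{Y_i\}$ be independent i.i.d. sequences with continuous distribution functions $F$ and $G$. The data are $Z_i=\min(X_i,Y_i)$ and $\delta_i=I_{(X_i\le Y_i)}$. Write

$$S=1-F,\quad H=1-S(1-G),\quad H^1(x)=P(Z_1\le x,\delta_1=1),\quad \pi=\frac1{1-G},\quad w=\frac1{1-H}.$$

Let $\hat F=1-\hat S$ be the Kaplan–Meier estimator [2] from the first $n$ observations. The limit of $\sqrt n(\hat F-F)$ is $SU$, where $U$ is a continuous centred Gaussian process with independent increments and variance $\int_{-\infty}^xw^2dH^1$.

By a *construction* we mean a sequence $U_1,U_2,\dots$, each with the law of $U$, defined on a probability space that carries the whole data sequence. As in [1], the joint law of the $U_n$ is unrestricted. With $h=h_n$, put

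$$f_n(x)=\frac1h\int K\Big(\frac{x-t}h\Big)d\hat F(t),\qquad \Gamma_n(x)=\frac1h\int K\Big(\frac{x-t}h\Big)d\big(F+n^{-1/2}SU_n\big)(t).$$

Zheng [1] takes for $K$ the indicator of $[-\frac12,\frac12]$ and obtains the uniform rate $(\log n/n)^{2/5}$ for twice differentiable densities. That rate is minimax [3]. His proof rests on an almost sure bound for $f_n-\Gamma_n$, which is $O(\log n/(nh))$ without censoring and $O(n^{-5/6}(\log n)^{3/2}/h)$ with censoring. We ask how far this bound can be improved.

Fix $a<b$, and let $\|\cdot\|$ be the supremum norm on $[a,b]$. The following conditions are in force throughout.

**(A)** On a compact interval $J$ containing $[a,b]$ in its interior, $F$ has a positive Lipschitz density $f$, $G$ is Lipschitz, and $H<1$.

**(K)** $K\not\equiv0$ has compact support and consists of finitely many polynomial pieces. The least order of a derivative of $K$ with a jump is $r$.

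Condition (A) allows uncensored data. It follows from the hypotheses of Zheng's theorem when $[a,b]$ lies in his range and $f>0$ on $[a,b]$.

For Zheng's kernel, $r=0$ and the best order is $\log n/(nh)$ (Proposition 1). Our main result concerns $r\ge1$. Put

$$\varrho_n=\frac1{nh^{r+1}}\Big(\frac{\log\log n}n\Big)^{r/2},\qquad \Lambda=\limsup_{n\to\infty}\frac{\|f_n-\Gamma_n\|}{\varrho_n}.$$

If $h\to0$ and $nh^2/\log\log n\to\infty$, Theorems 1 and 2 give

$$\exp(-Cs^{1/(r+1)})\le Ee^{-s\Lambda}\le\exp(-cs^{1/(r+1)})\qquad(s>0).$$

The right inequality holds for every construction and the left one for a suitable construction. Both bounds are Laplace transforms of positive stable laws of index $1/(r+1)$. We do not determine the best constants.

For example, averaging Zheng's estimator once more over its own window gives the triangular kernel, with $r=1$. At his bandwidth $(\log n/n)^{1/5}$, the best almost sure order then drops from $(\log n/n)^{4/5}$ to $n^{-11/10}(\log n)^{-2/5}(\log\log n)^{1/2}$.

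The letters $c,C$ denote positive constants that depend only on $F,G,K,J,a,b$. They never depend on the parameter $\beta$ used below, although the meaning of "large $n$" may. An event is *overwhelming* if its complement has probability $O(n^{-q})$ for every $q$. We write $A\prec B$ if $|A|\le n^\gamma B$ is overwhelming for each $\gamma>0$, uniformly in all indices. Four known results will be used.

**Lemma 1** (Major and Rejtő [4]). *The data can be coupled with $U$ so that, for every $q>0$ and a suitable $C_q$,*

$$P\Big\{\sup_J|n(\hat F-F)-\sqrt n\,SU|>C_q\log n\Big\}=O(n^{-q}).$$

**Remark.** Let $N(x)=\#\{i\le n:Z_i\le x,\delta_i=1\}$, $R(x)=\#\{i\le n:Z_i\ge x\}$ and $\hat\pi(x)=n\hat S(x-)/R(x)$. On the overwhelming event that $R>0$ on $J$, the function $\hat\pi\ge1$ is nondecreasing and $n\,d\hat F=\hat\pi\,dN$ on $J$.

Let $\ell$ be of order $(\log\log n/n)^{1/2}$, and let $V$ be any of $n^{-1/2}U$, $\hat F-F$, $N/n-H^1$, $R/n-(1-H)$ and $\hat\pi-\pi$. Then, on $J$,

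$$\sup|V|\prec n^{-1/2},\qquad \sup_{|x-y|\le\ell}|V(x)-V(y)|\prec n^{-3/4}.\tag{1}$$

The first case follows from the Brownian modulus of continuity, the second from Lemma 1, and the next two from Bernstein's inequality. For the last, write $\hat\pi-\pi=(n/R)\{\hat S(\cdot-)-S-\pi(R/n-1+H)\}$.

**Lemma 2** (the binomial case of Bobkov [5]). *Let $\nu$ be binomial $(m,p)$ and be the quantile transform of a standard normal $\xi$. For each $q\ge1$, the $L^q$ norm of $\nu-mp-\sqrt{mp(1-p)}\,\xi$ is bounded by a constant depending only on $q$.*

Such a $\xi$ can be generated from $\nu$ and an independent uniform variable.

**Lemma 3** (the discrete Girsanov formula). *Let $\mathcal G_\alpha$ be increasing σ-fields, indexed by $\{0,\dots,k-1\}\times\mathbb N$ in lexicographic order. Let $\xi_\alpha$ be standard normal, independent of $\mathcal G_\alpha$ and measurable for the later σ-fields. Let $u_\alpha$ be $\mathcal G_\alpha$-measurable, with $\sum u_\alpha^2\le\kappa$. Then*

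$$\mathcal L=\exp\Big(-\sum u_\alpha\xi_\alpha-\tfrac12\sum u_\alpha^2\Big)$$

*is a probability density. Under it the first σ-field keeps its law, and the $\xi_\alpha+u_\alpha$ are i.i.d. standard normal and independent of that σ-field. Under the original measure, $\|\sum u_\alpha\xi_\alpha\|_q\le C\sqrt{q\kappa}$ for $q\ge1$.*

**Remark.** We identify a Brownian motion $B$ on $[0,1]$ with its Haar coefficients $\xi_\alpha$, and a drift $v$ with the Haar coefficients $u_\alpha$ of $v'$. Coefficients are ordered from coarse to fine. The drift is *predictable* if its coefficients are measurable as in Lemma 3. Its *energy* is $\int v'^2=\sum u_\alpha^2$.

**Lemma 4** (Strassen [6]). *Let $V$ be a random element of a separable Banach space, $\rho\in(0,\infty]$ a random variable, and $\gamma$ a Borel probability measure. Suppose that, for every open $O$, the closed ball with centre $V$ and radius $\rho$ lies in $O$ with probability at most $\gamma(O)$. Then an extension of the probability space carries a $W$ with law $\gamma$ and $\|V-W\|\le\rho$ a.s.*

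## §2. Lower Bounds for $f_n-\Gamma_n$

The order $\log n/(nh)$ comes from the theorem of Komlós, Major and Tusnády [7]. Under censoring it follows from Lemma 1, which sharpens the approximation of Burke, Csörgő and Horváth [8] used in [1]. Later couplings for kernel estimators, by Rio [9] and by Cattaneo and Yu [10], do not improve this power of $nh$. The latter paper takes it as the optimal univariate benchmark.

For the empirical process itself, the logarithm is known to be necessary [11, §4.4]. In mean square, the order $n^{-1/2}$ cannot be improved even in negative Sobolev norms [12]. Neither fact bounds the almost sure error for a continuous kernel, and we know of no published determination of that error, with or without censoring.

Zheng's own estimator is settled by the classical argument based on unusually crowded short intervals.

**Proposition 1.** *Let $K$ be the indicator of $[-\frac12,\frac12]$, $h\to0$ and $nh/\log n\to\infty$. Every construction satisfies $\|f_n-\Gamma_n\|\ge c\log n/(nh)$ for all large $n$ a.s., and some construction satisfies the reverse bound with $C$.*

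*Proof.* The upper bound follows from Lemma 1. For the lower bound take a small constant $\vartheta$, and put $\ell=\vartheta\log n/n$, $M=\lceil\vartheta^{1/4}\log n\rceil$ and $I_y^\pm=y\pm h/2+(0,\ell]$. Choose $k\ge c/\ell$ points $y\in[a,b-\ell]$ for which these intervals are all disjoint.

Consider the event that $I_y^+$ contains exactly $M$ uncensored observations and $I_y^-$ contains none. For a Poisson$(n)$ sample size these events are independent. Each has probability at least $n^{-C\vartheta}(c\vartheta\log n/M)^M\ge n^{-1/2}$. For sample size $n$, the probability that none occurs is therefore at most $C\sqrt n\exp(-kn^{-1/2})$.

Since $\hat\pi\ge1$, almost surely for large $n$ some $y$ has $nh(f_n(y+\ell)-f_n(y))\ge M$. The corresponding differences of $\Gamma_n$ are normal, with means and variances at most $C\vartheta\log n$ in absolute value. Their maximum is eventually below $C\sqrt\vartheta\log n$, which is less than $M/2$ for small $\vartheta$. ∎

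For the rest of this section let $r\ge1$, $h\to0$ and $nh^2/\log\log n\to\infty$. Fix a construction and $\beta>0$, and put

$$\ell=\beta(\log\log n/n)^{1/2},\qquad L=n\ell .$$

Thus $\ell/h\to0$. We shall detect the skewness of the data on intervals of length $\ell$.

**Lemma 5.** *For large $n$ there are $k$ functions $g_y$ with disjoint supports in $J$, where $c\le k\ell\le C$, having the following properties.*

(i) *$g_y$ is supported by at most $C$ intervals of length $\ell$, and has integral zero over each. Its supremum and total variation are at most $C$.*

(ii) $\int g_y^3\pi^3\,dH^1\le-c\ell$.

(iii) $\big|n\int g_y\,d(\hat F-F)-\sqrt n\int g_y\,d(SU_n)\big|\le C\beta^{-r}\|f_n-\Gamma_n\|/\varrho_n$.

*Proof.* Write $K(u)=\sum_j\sum_{q=r}^d a_{jq}(u-t_j)_+^q/q!$ with distinct knots $t_j$.

We may assume $\sum_ja_{jr}^3\ne0$. Otherwise let $s_0$ be the distance between the first and last jumps of $K^{(r)}$, and consider $K+\mu K(\cdot+s_0)$. The sum of the cubes of the jumps of its $r$-th derivative is a polynomial in $\mu$. Only the two extreme jumps contribute to the linear coefficient, which is therefore nonzero. So some $\mu$ makes the sum nonzero. On the middle half of $[a,b]$, the error for this new kernel is at most $(1+|\mu|)\|f_n-\Gamma_n\|$.

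Choose $\varphi\in C_c^\infty(0,1)$ such that $\phi=\varphi^{(d+1-r)}$ satisfies $\sum_ja_{jr}^3\int\phi^3<0$. To obtain $\phi$, take a narrow bump of height one and width $\epsilon$. Remove its moments of orders $0,\dots,d-r$ by a smooth correction of size $O(\epsilon)$, and adjust the sign. Define

$$\begin{aligned}g_y(t)&=(-1)^{r+1}\Big(\frac h\ell\Big)^r\int_0^1\varphi^{(d+2)}(s)K\Big(\frac{y+\ell s-t}h\Big)ds\\&=\sum_j\sum_{q=r}^d a_{jq}\Big(-\frac\ell h\Big)^{q-r}\varphi^{(d+1-q)}\Big(\frac{t+ht_j-y}\ell\Big).\end{aligned}$$

The first expression gives (iii), and the second gives (i). On its $j$-th interval, $g_y$ is a rescaled copy of $a_{jr}\phi$ up to $O(\ell/h)$. These intervals lie within $Ch$ of $y$, and $f\pi^2$ is positive and continuous. This gives (ii).

Finally let $y$ run over a grid of mesh $\ell$ in the middle third of $[a,b]$. Each support meets at most $C$ others, so a fixed fraction of them can be chosen disjoint. ∎

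Now restrict $n$ to the values $n_j=2^{j^2}$. Put $\lambda=(\log j/(2k))^{1/2}$ and $\Phi_j(z)=\lambda\sum_y\sin z_y$ for $z\in\mathbb R^k$. Since $\log\log n_j\sim2\log j$,

$$c/\beta\le\lambda kL^{-1/2}\le C/\beta .\tag{2}$$

Let $\zeta_i\in\mathbb R^k$ have coordinates $L^{-1/2}\delta_ig_y(Z_i)\pi(Z_i)$, and let $\mu=E\zeta_i$. Let $\Pi$ be a unit Poisson process, independent of everything else. Define

$$T_j=\sum_{\Pi(n_{j-1})<i\le\Pi(n_j)}\zeta_i-(n_j-n_{j-1})\mu,\qquad T^\circ_j=\Big(\ell^{-1/2}\int g_yS\,dU_n\Big)_y .$$

The vectors $T_j$ are independent of one another. Each $T_j$ and each $T_j^\circ$ has independent coordinates. The coordinate $T^\circ_{j,y}$ is centred normal with variance $\sigma_y^2=\ell^{-1}\int g_y^2\pi^2dH^1\le C$.

A centred Poisson sum of the $\zeta_i$ over a time interval of length $\theta n$ has, in coordinate $y$, the log characteristic function

$$\theta\Big(-\frac{u^2\sigma_y^2}2-\frac{iu^3\kappa_y}6+O(L^{-1})\Big)\quad(|u|\le2),\qquad cL^{-1/2}\le-\kappa_y\le CL^{-1/2}.\tag{3}$$

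The bounds on $\kappa_y$ come from (i) and (ii). Write $\vartheta=n_{j-1}/n_j=2^{1-2j}$.

**Lemma 6.** *Almost surely, $\limsup_j\,[\Phi_j(T_j)-\Phi_j(T_j^\circ)]\le C\beta^{-r-1}\Lambda$.*

*Proof.* On each interval $I$ supporting $g_y$, property (i) and (1) give $\int_Ig_y\,dN\prec n\ell^2+n^{1/4}$. Subtracting the value of $\hat\pi-\pi$, respectively $fU_n$, at an endpoint of $I$, we obtain

$$\int g_y(\hat\pi-\pi)\,dN\prec n^{-1/4},\qquad \sqrt n\int g_yfU_n\,dt\prec n^{-1/4}.$$

Put $T'=\sum_{i\le n}\zeta_i-n\mu$. By (iii), (2) and the Borel–Cantelli lemma,

$$\limsup_j|\Phi_j(T')-\Phi_j(T^\circ_j)|\le C\beta^{-r-1}\Lambda\quad\text{a.s.}$$

Next put $T''=\sum_{i\le\Pi(n)}\zeta_i-n\mu$ and $\nu=|\Pi(n)-n|$. Given $\Pi$, one of $T',T''$ equals the other, say $z$, plus $D+\nu\mu$. Here $D$ is a centred sum of $\nu$ terms and is independent of $z$. Taylor's formula gives

$$|\Phi_j(T')-\Phi_j(T'')|\le\lambda\Big(\Big|\sum_yD_y\cos z_y\Big|+\tfrac12\sum_yD_y^2+\nu\sum_y|\mu_y|\Big).$$

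Each $\zeta_i$ has at most one nonzero coordinate, of size at most $CL^{-1/2}$. Also $\sum|\mu_y|\le C\ell L^{-1/2}$ and $E\nu\le\sqrt n$. Hence the right side has mean $O(\lambda)$, which is summable in $j$.

Finally, $T''-T_j$ is an independent centred Poisson sum with $\theta=\vartheta$. By (3), the independent variables $\sin T''_y-\sin T_{j,y}$ have means $O(\vartheta L^{-1/2})$ and second moments $O(\vartheta)$. Therefore

$$E|\Phi_j(T'')-\Phi_j(T_j)|=O\big(\vartheta+\sqrt{\vartheta\log j}\big),$$

which is also summable. ∎

**Theorem 1.** *Assume* (A) *and* (K) *with $r\ge1$. Let $h_n\to0$ and $nh_n^2/\log\log n\to\infty$. Then every construction satisfies*

$$Ee^{-s\Lambda}\le\exp(-cs^{1/(r+1)})\qquad\text{for all }s>0 .$$

*In particular, $\Lambda>0$ a.s. and $E\Lambda^{1/(r+1)}=\infty$.*

*Proof.* By (3) with $\theta=1-\vartheta$,

$$E\sin T_{j,y}\ge cL^{-1/2},\qquad \operatorname{Var}(\sin T_{j,y})=\operatorname{Var}(\sin T^\circ_{j,y})+O(\vartheta+L^{-1}),$$

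whereas $E\sin T^\circ_{j,y}=0$. For $|X|\le1$ we have $\log Ee^{\lambda X}=\lambda EX+\frac12\lambda^2\operatorname{Var}X+O(\lambda^3)$. Since $k\lambda^3\to0$, (2) yields

$$\frac{E\exp\Phi_j(T_j^\circ)}{E\exp\Phi_j(T_j)}\le e^{-c/\beta+o(1)}.\tag{4}$$

The weights $W_j=\exp\Phi_j(T_j)/E\exp\Phi_j(T_j)$ are independent and have mean one. The same expansion gives $EW_j^2\le e^{k\lambda^2+o(1)}\le2\sqrt j$ for large $j$. So their Cesàro averages tend to $1$ in $L^2$.

For fixed large $m$ let

$$V_m=\exp\Big(-\sup_{j\ge m}\,[\Phi_j(T_j)-\Phi_j(T^\circ_j)]_+\Big)\in[0,1].$$

For $j\ge m$, the expectation $E(W_jV_m)$ is at most the ratio in (4). Averaging over $j$ gives $EV_m\le e^{-c/\beta}$. Now let $m\to\infty$ and apply Lemma 6:

$$E\exp(-C\beta^{-r-1}\Lambda)\le e^{-c/\beta}.$$

As $\beta$ is arbitrary, the inequality follows. Letting $s\to\infty$ shows that $P(\Lambda=0)=0$. For $0<p<1$, $E\Lambda^p$ is a constant multiple of $\int_0^\infty(1-Ee^{-s\Lambda})s^{-p-1}ds$. This integral diverges when $p=1/(r+1)$. ∎

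## §3. A Construction Attaining the Lower Bound

We begin with the dyadic quantile coupling of [7] and remove most of its error by a predictable drift. Paying for a drift by Girsanov's formula is familiar from asymptotic couplings of stochastic equations [13]. Closeness in total variation at a coarse resolution is used in the theory of equivalent experiments [14] and in the couplings of [15].

A direct Borel–Cantelli argument would cost a power of $\log n$. To reach $\log\log n$, we split the sample at random and use the reverse martingale property of U-statistics [16]. Strassen's theorem then merges the couplings obtained for different $\beta$.

**Lemma 7.** *Let $\nu$ be binomial $(m,p)$, with $L=mp$ and $p^2L\le1$. Let $A(t)$ count the points in $[0,t]$ among $\nu$ independent uniform points of $[0,1]$. With the help of auxiliary uniform variables, one can define a Brownian motion $B$ and a predictable drift $v$ such that $D(t)=A(t)-Lt-\sqrt LB(t)-v(t)$ satisfies*

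$$\sup_{t\le1}\Big|\int_0^tD\Big|\le7\quad\text{a.s.}$$

*Each moment of $D(1)$ and of $\int v'^2$ is bounded by a constant depending only on its order.*

*Proof.* Couple $\nu$ with $\xi_*=B(1)$ as in Lemma 2, and put $e_*=\nu-L-\sqrt L\xi_*$.

For a dyadic interval $I$ of level $j$, so that $|I|=2^{-j}$, let $\nu_I$ be its count and $I'$ its left half. Proceeding from coarse to fine, couple $\nu_{I'}$ with $\xi_I$ by Lemma 2. This is done conditionally on the earlier steps, given which $\nu_{I'}$ is binomial $(\nu_I,\frac12)$. Let $B$ have these Haar coefficients, and put

$$e_I=\nu_{I'}-\tfrac12\nu_I-\tfrac12\sqrt{L|I|}\,\xi_I .$$

For any binomial $X$, the moments of $\sqrt X-\sqrt{EX}$ are bounded by absolute constants. By Lemma 2, the same is therefore true of $e_*$ and of the $e_I$. The $e_I$ are martingale differences.

Let $\Delta_I$ be the tent of height one on $I$. Dyadic interpolation gives

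$$A(t)-Lt-\sqrt LB(t)=e_*t+\sum_j\sum_{|I|=2^{-j}}e_I\Delta_I(t),$$

with bounded convergence almost everywhere.

Call level $j$ *bad* if $\sup_t|\int_0^t\sum_Ie_I\Delta_I|>2^{-j/4}$. This supremum is $2^{-j-1}$ times the largest absolute partial sum of the $e_I$. By Burkholder's inequality, level $j$ is bad with probability at most $C_q2^{-jq/4}$, for every $q\ge2$.

Put $\Sigma_j=1+\sum_I|e_I|$. On a bad level, let $\Delta_I^*$ be the tent with the same apex as $\Delta_I$ and base length $2^{-j}/\Sigma_j$. On the other levels let $\Delta_I^*=\Delta_I$. Also put $\Delta_*(t)=(1-(1+|e_*|)(1-t))_+$. Define

$$v=e_*(t-\Delta_*)+\sum_jv_j,\qquad v_j=\sum_{|I|=2^{-j}}e_I(\Delta_I-\Delta_I^*).$$

The first term vanishes at $0$ and $1$. The function $v_j$ is determined by the levels up to $j$ and vanishes on $2^{-j-1}\mathbb Z$, so $v_j'$ has Haar coefficients only at later levels. Hence $v$ is predictable.

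The energy of the first term is at most $(1+|e_*|)^3$. The energy of $v_j$ is zero unless level $j$ is bad, and is then at most $16\cdot2^j\Sigma_j^3$. Since $\|\Sigma_j\|_q\le C_q2^j$, the Cauchy–Schwarz inequality gives $\|(\int v_j'^2)^{1/2}\|_q\le C_q2^{-j}$. This proves the moment bound for the energy.

Finally $D(1)=e_*$ and $D=e_*\Delta_*+\sum e_I\Delta_I^*$ almost everywhere. The primitive of $D$ is therefore bounded by $\frac12+\sum_j2^{-j/4}<7$. ∎

Let $r\ge1$ and fix $\beta>0$. Let $n_*=\lceil(4/3)^j\rceil$ be the largest number of this form not exceeding $n$, so that $n_*\le n\le3n_*/2$ for large $n$. Put

$$\ell=\beta(\log\log n_*/n_*)^{1/2},\qquad x_i=\min J+i\ell,$$

and let $k$ be the largest integer with $x_{k+1}\in J$. The $i$-th *block* is $[x_i,x_{i+1}]$, for $0\le i<k$.

A *block function* of index $i$ vanishes to the left of this block and is constant to its right. We write $\Psi^{[i]}$ for the block function with the same increments as $\Psi$ on the block. Put

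$$q_i=H^1(x_{i+1})-H^1(x_i),\qquad p_i=w(x_i)q_i,\qquad \tau_i=(H^1)^{[i]}/q_i .$$

For continuous functions $B=(B_i)$ on $[0,1]$, define

$$\mathcal U(B)(x)=\sum_i\sqrt{q_i}\int_{x_0}^xw\,d(B_i\circ\tau_i).$$

For independent Brownian motions $B_i$, this has the law of $U-U(x_0)$ on $[x_0,x_k]$.

Every Lipschitz $\psi$ with $\psi(x_0)=0$ can be written as $\sqrt m\,\mathcal U(b)$ on $[x_0,x_k]$. Here $b_i$ depends only on $\psi^{[i]}$, and a change of variables gives

$$\sum_i\int b_i'^2=\frac1m\int_{x_0}^{x_k}\frac{\psi'^2}{w^2f(1-G)}\le\frac Cm\int\psi'^2 .\tag{5}$$

The next lemma cancels an error made in one block by a drift in the following block.

**Lemma 8.** *Let $E$ be a bounded block function of index $i$, with final value $e$. Suppose that $|\int_{x_i}^xSE|\le\alpha\ell$ on the block, where $\alpha>0$. There is a Lipschitz block function $\psi$ of index $i+1$, depending measurably on $E$, such that*

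$$\ell\int\psi'^2\le C\alpha^2(1+|e|/\alpha)^3 .$$

*The $r$-fold primitive of $S(E-\psi)$ vanishes outside $[x_i,x_{i+2}]$ and is bounded by $C\alpha\ell^r$.*

*Proof.* Put $s=(x-x_{i+1})/\ell$. Fix $\phi_0,\dots,\phi_{r-1}\in C_c^\infty(0,1)$ dual to the monomials $1,\dots,s^{r-1}$. Let $\rho=SE$ on block $i$, let

$$\rho=eS\,\big(1-(1+|e|/\alpha)s\big)_++\sum_{l<r}c_l\phi_l(s)\qquad\text{on }[x_{i+1},x_{i+2}],$$

and let $\rho=0$ elsewhere.

Without the last sum, the primitive of $\rho$ is bounded by $C\alpha\ell$. Integration by parts then shows that its first $r$ moments in $s$ are bounded by $C\alpha$. So there are $|c_l|\le C\alpha$ for which these moments vanish. The function $\psi=E-\rho/S$ has the stated properties. ∎

Let $\mathcal F_i$ record the observations up to time $x_i$ and the auxiliary variables used before block $i$. Put $\kappa=C/(\beta^2\log\log n_*)$, with a sufficiently large $C$.

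**Lemma 9.** *For a sample of size $m\in[n_*/3,n_*]$, with counting processes $N$ and $R$, put*

$$\Xi=\sum_iw(x_i)\big(N^{[i]}-R(x_i)p_i\tau_i\big).$$

*From $N$, $R$ and auxiliary variables one can define independent Brownian motions $B_i$ and a predictable drift $b=(b_i)$ of total energy at most $\kappa$. On an overwhelming event,*

$$\Xi-\sqrt m\,\mathcal U(B+b)=\rho/S+\sum_i\eta_i\qquad\text{on }[x_0,x_k].$$

*Here the $r$-fold primitive of $\rho$ is bounded by $C\ell^r$. Each $\eta_i$ is an $\mathcal F_{i+1}$-measurable block function of index $i$, with $\sup|\eta_i|\prec n^{-1/4}$.*

*Proof.* Given $\mathcal F_i$, the number of uncensored observations in block $i$ is binomial $(R(x_i),p_i)$. Their images under $\tau_i$ are independent and uniform. Put $L_i=R(x_i)p_i$; then $p_i^2L_i\le Cn\ell^3\le1$ for large $n$. Apply Lemma 7 conditionally to get $B_i,v_i,D_i$.

With $b_i^*=v_i/\sqrt{mq_i}$,

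$$\big(\Xi-\sqrt m\,\mathcal U(B+b^*)\big)^{[i]}=w(x_i)D_i\circ\tau_i+\eta_i,$$

where

$$\eta_i(x)=w(x_i)\big(\sqrt{L_i}-\sqrt{mq_i}\big)B_i(\tau_i(x))-\int_{x_0}^x(w-w(x_i))\,d\big[(\sqrt{mq_i}B_i+v_i)\circ\tau_i\big].$$

By (1), $L_i/(mq_i)-1\prec n^{-1/2}$. The variation of $w$ on the block is at most $C\ell$. Integration by parts gives $\sup|\eta_i|\prec n^{-1/4}$.

On the block, the supremum and variation of $S/\tau_i'=q_iS/(f(1-G))$ are at most $C\ell$. Lemma 7 and another integration by parts show that $E=w(x_i)D_i\circ\tau_i$ satisfies the hypothesis of Lemma 8 with $\alpha=C$. Let $\psi_i$ be the resulting function. Add to $b^*$ the drift that represents $\sum\psi_i$ in (5), and call the sum $b$.

The drift $b$ is predictable, because $\psi_i$ is $\mathcal F_{i+1}$-measurable and acts in block $i+1$. The required identity holds with $\rho=\sum_iS\,(w(x_i)D_i\circ\tau_i-\psi_i)$. The $r$-fold primitives of these summands have supports overlapping at most three at a time, which gives the bound $C\ell^r$.

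The total energy is at most

$$\frac C{m\ell}\sum_i\Big(1+\int v_i'^2+|D_i(1)|^3\Big).$$

The summands have bounded conditional moments of every order. By Burkholder's inequality, the sum is at most $Ck$ on an overwhelming event, and there the energy is at most $\kappa$. To make this bound hold surely, set all coefficients of $b$ to zero from the first one that would make the energy exceed $\kappa$. ∎

For $\mathcal A\subset C[a,b]$, let $\mathcal A^\epsilon$ be the set of functions at distance at most $\epsilon$ from $\mathcal A$.

**Lemma 10.** *Let $r\ge1$, $h\to0$ and $\beta>0$. There are events $\Omega_n$, determined by the data and occurring for all large $n$ a.s., such that*

$$P\big(\Gamma_n\in\mathcal A^{C\beta^r\varrho_n}\big)\ge e^{-C/\beta}P(f_n\in\mathcal A,\ \Omega_n)\qquad\text{for all closed }\mathcal A .$$

*Proof.* **Linearization.** Put $Q=n(\hat F-F)/S$. When $R>0$ on $J$, Duhamel's formula [17] gives

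$$dQ=(\hat\pi/S)\,dM,\qquad dM=dN-R(f/S)\,dt .$$

On block $i$, the function $\hat\pi/S$ is monotone. By (1), on this block,

$$\hat\pi/S-w(x_i)\prec n^{-1/2},\qquad M^{[i]}\prec n^{1/4},\qquad R-R(x_i)w(x_i)(1-H)\prec n^{1/4}.$$

Integration by parts now yields

$$\sup|Q^{[i]}-\Xi^{[i]}|\prec n^{-1/4},\tag{6}$$

where $\Xi$ is formed from the whole sample.

By Lemma 1, we can generate from $Q(x_0)$ and an independent uniform variable a normal variable $U_0$ with the law of $U(x_0)$, such that $e_0=Q(x_0)-\sqrt nU_0\prec1$.

**Splitting.** Independently of the data, choose $m$ uniformly among the integers of $[n/3,2n/3]$. Split the sample uniformly at random into parts of sizes $m$ and $n-m$. Both sizes lie in $[n_*/3,n_*]$. Include the split and $U_0$ in $\mathcal F_0$, and let $\mathcal F_i$ record both parts.

Apply Lemma 9 separately to the two parts, obtaining $(B^1,b^1)$ and $(B^2,b^2)$. Within each block, interleave their coefficients. Observe that $\Xi$ is the sum of the corresponding processes for the two parts.

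For each $i$, add the error in (6) to the two functions $\eta_i$. If this sum is bounded by $n^{-1/5}$, cancel it by Lemma 8 with $\alpha=n^{-1/5}$. If $|e_0|\le n^{1/20}$, cancel $e_0$ by the function $e_0\min(1,(x-x_0)/\ell)$. Make no correction where the stated condition fails.

By (5), these corrections are represented by a predictable drift $b^0$ for $B^1$, of energy $O(n^{-2/5})$. Define

$$\sqrt n\,\tilde U=\sqrt n\,U_0+\sqrt m\,\mathcal U(B^1+b^1+b^0)+\sqrt{n-m}\,\mathcal U(B^2+b^2).$$

Let $\mathcal L_n$ be the density of Lemma 3 for the combined drift. Under $\mathcal L_n\,dP$, the process $\tilde U$ has the law of $U$. Let $\tilde\Gamma_n$ be formed from $\tilde U$.

On an overwhelming event $\mathcal E_n$, the function $S(Q-\sqrt n\tilde U)$ agrees on $[x_1,x_k]$ with the $r$-th derivative of a function $\Psi$ bounded by $C\ell^r$. Integrating by parts, we get for $x\in[a,b]$ and large $n$

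$$f_n(x)-\tilde\Gamma_n(x)=\frac1{nh^{r+1}}\int\Psi(x-hu)\,dK^{(r)}(u).$$

Thus $\|f_n-\tilde\Gamma_n\|\le C\beta^r\varrho_n$ on $\mathcal E_n$. Consequently

$$P\big(\Gamma_n\in\mathcal A^{C\beta^r\varrho_n}\big)\ge E\big[I_{(f_n\in\mathcal A)}\,E_n(\mathcal L_nI_{\mathcal E_n})\big],\tag{7}$$

where $E_n$ denotes conditional expectation given the first $n$ observations.

**The likelihood ratio.** Let $M^0,M^1,M^2$ be the sums $\sum u_\alpha\xi_\alpha$ for $b^0,b^1,b^2$. Then

$$|\log\mathcal L_n|\le|M^0|+|M^1|+|M^2|+o(1),$$

with a nonrandom $o(1)$. By Lemma 3, $\|M^0\|_q=O(n^{-1/5})$ for every $q$. Hence $E_n|M^0|\to0$ a.s.

For a sample of size $m$, let $\chi_m$ be the conditional expectation of $|\sum u_\alpha\xi_\alpha|$ in Lemma 9, given that sample. It is a symmetric function of $m$ observations. It depends on $n$ only through $n_*$, and $\|\chi_m\|_q\le C\sqrt{q\kappa}$.

Let $\bar\chi_{m,n}$ be the average of $\chi_m$ over all $m$-element subsets of the first $n$ observations. Because the split is random,

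$$E_n(|M^1|+|M^2|)\le\frac C{n_*}\sum_{n_*/3\le m\le n_*}\bar\chi_{m,n}.$$

For each such $m$, the U-statistic $\bar\chi_{m,n}$ is a reverse martingale in $n\ge n_*$. By Doob's inequality, the supremum of the right side over $n\ge n_*$ has $L^q$ norm at most $C\sqrt{q\kappa}$ for $q\ge2$.

Take $q=2\log j$. By Markov's inequality, that supremum exceeds $eC\sqrt{q\kappa}$ with probability at most $j^{-2}$. Since $\log\log n_*\sim\log j$, the Borel–Cantelli lemma gives

$$\limsup_nE_n|\log\mathcal L_n|\le C/\beta\quad\text{a.s.}$$

Also $\theta_n=E_nI_{\mathcal E_n}\to1$ a.s., because $\sum P(\mathcal E_n^c)<\infty$. Jensen's inequality gives

$$E_n(\mathcal L_nI_{\mathcal E_n})\ge\theta_n\exp\big(-\theta_n^{-1}E_n|\log\mathcal L_n|\big).$$

For large $n$, take $\Omega_n=\{E_n(\mathcal L_nI_{\mathcal E_n})\ge e^{-2C/\beta}\}$ and use (7). For the remaining $n$, take $\Omega_n$ empty. ∎

**Lemma 11.** *Let $V_n$ be random elements of a separable Banach space, and let $\gamma_n$ be Borel probability measures on it. Suppose that for each $\epsilon>0$ there are events $\Omega_n(\epsilon)$, occurring for all large $n$ a.s., such that*

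$$\gamma_n(\mathcal A^\epsilon)\ge\exp(-C\epsilon^{-1/r})\,P(V_n\in\mathcal A,\ \Omega_n(\epsilon))\qquad\text{for all closed }\mathcal A.\tag{8}$$

*Then, on an extension of the probability space, there are $W_n$ with laws $\gamma_n$ such that*

$$P\big(\limsup\|V_n-W_n\|\le x\big)\ge\Theta(x):=\exp\big(-C'(x^{-1/r}+x^{-1/(r+1)})\big)\qquad(x>0).$$

*Proof.* After doubling $C$, it suffices to use the events for powers of two. A diagonal argument gives $M_n\to\infty$ and events $\Omega_n$, occurring for all large $n$ a.s., for which (8) holds simultaneously for $\epsilon\in[1/(4M_n),M_n]$.

Fix $n$ and write $M=M_n$. For a proper open set $O$, put $d(z)=\min(M,\operatorname{dist}(z,O^c))$. Let $\mu$ be the law of $d(V_n)$ restricted to $\Omega_n$, and let $\nu$ be the law of $d$ under $\gamma_n$.

Put $\delta(u)=\min(\frac12,u^{-1/(r+1)})$. Since $d$ is 1-Lipschitz, (8) gives, for $1/(2M)\le u\le M$,

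$$\exp\big(-C(u\delta(u))^{-1/r}\big)\,\mu[u,2u]\le\nu\big[u(1-\delta(u)),\,u(2+\delta(u))\big].$$

Multiply by $e^{-3\delta(u/6)}/(u\log2)$ and integrate over this range of $u$.

Consider the right side. The point $0$ lies in none of the intervals. If $y>0$ lies in the interval for $u$, then $y/3\le u\le2y$. With $\bar\delta=\delta(y/3)$, we then have $\delta(u)\le\bar\delta\le\delta(u/6)$. The total weight given to $y$ is therefore at most

$$\frac{e^{-3\bar\delta}}{\log2}\log\frac{2+\bar\delta}{1-\bar\delta}\le e^{-3\bar\delta}(1+3\bar\delta)\le1 .$$

On the left side, each $x\in[1/M,M]$ is counted for all $u\in[x/2,x]$. It receives weight at least $\Theta(x)$ if $C'$ is large enough. Hence

$$\int_{[1/M,M]}\Theta\,d\mu\le\nu(0,M]=\gamma_n(O).\tag{9}$$

Take a single random variable $\rho$ with distribution function $\Theta$, independent of everything else. Put $\rho_n=\max(\rho,1/M_n)$ on $\Omega_n\cap\{\rho\le M_n\}$, and $\rho_n=\infty$ otherwise.

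If the closed ball with centre $V_n$ and radius $\rho_n$ lies in $O$, then $\rho_n\le d(V_n)$. By (9), this has probability at most $\gamma_n(O)$. Lemma 4 supplies $W_n$ with $\|V_n-W_n\|\le\rho_n$. Finally, $\rho_n=\rho$ for all large $n$ a.s. ∎

**Theorem 2.** *Assume* (A) *and* (K) *with $r\ge1$, and let $h_n\to0$. There is a construction for which*

$$Ee^{-s\Lambda}\ge\exp(-Cs^{1/(r+1)})\qquad\text{for all }s>0 .$$

*For this construction $E\Lambda^p<\infty$ whenever $0<p<1/(r+1)$, and*

$$\sup_{a\le x\le b}|f_n(x)-\Gamma_n(x)|=O\left(\frac1{nh_n^{r+1}}\Big(\frac{\log\log n}n\Big)^{r/2}\right)\quad\text{a.s.}$$

*Proof.* Take $V_n=f_n/\varrho_n$ in $C[a,b]$, and let $\gamma_n$ be the law of $\Gamma_n/\varrho_n$. Lemma 10, with $\epsilon=C\beta^r$, gives (8). Apply Lemma 11, and draw $U_n$ from its conditional law given $\Gamma_n=\varrho_nW_n$. This construction satisfies $P(\Lambda\le x)\ge\Theta(x)$ for all $x>0$.

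In particular $P(\Lambda>x)\le Cx^{-1/(r+1)}$. This proves the moment statement and the almost sure bound. It also gives

$$1-Ee^{-s\Lambda}=\int_0^\infty se^{-sx}P(\Lambda>x)\,dx\le Cs^{1/(r+1)}.$$

Together with $Ee^{-\Lambda}\ge e^{-1}\Theta(1)$, this proves the required inequality for $s\le1$. For $s\ge1$, use $Ee^{-s\Lambda}\ge e^{-sx}\Theta(x)$ with $x=s^{-r/(r+1)}$. ∎
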